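# HOW MUCH CURVATURE ERROR LOW-RANK COORDINATE SELECTION CAN TOLERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factor coordinates of a low-rank product can be chosen to reduce the largest curvature eigenvalue, but the curvature supplied for this choice is usually an approximation. We determine, up to square roots of logarithms, how good that approximation must be in the worst case for the gradient update to be preserved. We consider rank $k\ge2$, width $m\ge\max\{2k,20\}$, $N=2mk$ factor parameters and a fixed coordinate budget of radius at least two. The chosen coordinates must have relative spectral excess at most $\delta\le1/2$.

One explicit pair of curvatures, at relative distance $O(\delta/\sqrt N)$, defeats every convex monotone spectral criterion whose minimizers all have this accuracy. Between the two exact solutions, the first-order loss decrease for a fixed gradient changes by a factor of at least 16. For interior minimizers and positive definite latent coverage, a regularized criterion matches this threshold within $O(\sqrt{\log N})$.

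Other rules do better. For arbitrary rules that do not see the gradient, the threshold is $\delta/\sqrt{k\min\{k,\log N\}}$, within $O(\sqrt{\log k})$. For rules that see the gradient, it is of order $\delta$ in every dimension.

## 1 INTRODUCTION

A gradient step on the factors of $UV$ depends on the basis of their inner dimension. Anonymous (2026), the *source paper* below, selects that basis by minimizing a spectral function of a curvature operator. Its certificate converts the solver's objective error into a bound on the update error, for any convex monotone spectral criterion. The certificate concerns one fixed operator, and the paper explicitly excludes transfer between curvature approximations (its Section 2). Yet a Gauss–Newton proxy, a stale estimate and a rounded matrix are all approximations. We therefore ask: *can a criterion keep the largest eigenvalue nearly optimal and also give nearly the same update for nearly the same curvature?*

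Uniformly in the width, it cannot. The obstruction applies to exact minimizers of every criterion in the source paper's class, so neither a better solver nor a sharper certificate removes it. Leaving that class does.

**The mechanism in one coordinate.** Suppose that one eigenvalue lies about $\delta$ above a cluster of order $N$ others. An accurate criterion must give the top mode about $N$ times the weight of a cluster mode. Let a coordinate $t$ enter the curvature through $t\,uu^\top+t^{-1}vv^\top$, where $u,v$ meet at an angle of order $N^{-1/2}$. If the top mode is orthogonal to $u$, the criterion raises $t$. If it is orthogonal to $v$, the criterion lowers $t$. Rotating the mode between these positions changes the curvature by only $O(\delta/\sqrt N)$.

**Contributions.**

- **An obstruction for all spectral criteria.** Theorem 1 gives a single pair of curvatures on which every accurate criterion is unstable. Theorem 3 nearly matches it for interior minimizers with positive definite coverage.
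- **An obstruction for all rules.** Theorem 4 shows that dependence on the rank is unavoidable if coordinates are chosen without the gradient.
- **Rules that approach or attain the limits.** Theorem 5 gives a tolerance that does not vanish with the width. With access to the gradient, it does not vanish with the rank either.

Table 1: **Relative curvature error tolerated at spectral excess $\delta\le1/2$.** At the middle value, every accurate method of the class changes some first-order decrease by a factor of at least four. Below the right value, some accurate method keeps the normalized response change under a fixed target. Constants depending on the budget and the target are omitted, and $s=\min\{k-1,\lfloor\log m/\log(2k)\rfloor\}$.

| Class | Every method fails at | Some method is safe below |
|---|---|---|
| Spectral criteria | $\delta/\sqrt N$ | $\delta/\sqrt{N\log N}$ (interior minimizers, positive definite coverage) |
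| Rules without the gradient | $\delta/\sqrt{ks}$ | $\delta/\sqrt{k\min\{k,\log N\}}$ |
| Rules with the gradient | $\delta$ | $\delta$ |

## 2 THE CURVATURE-TRANSFER PROBLEM

We follow the source paper's notation, with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times m}$. Throughout,
$$k\ge2,\qquad m\ge\max\{2k,20\},\qquad N=2mk,\qquad 2\le R<\infty .$$

**Coordinates and response.** The pair $(UG,G^{-1}V)$ has coordinate $S=GG^\top$, restricted to $\mathcal Q_R=\{S:R^{-2}I\preceq S\preceq R^2I\}$. On factor variations, put $\mathcal W(S)(X,Y)=(XS^{-1},SY)$ and $J(X,Y)=XV+UY$. For a product gradient $D$, a factor-gradient step depends on $S$ only through the response
$$\mathcal P_S(D)=J\mathcal W(S)J^*D=USU^\top D+DV^\top S^{-1}V. \tag{1}$$
Its first-order loss decrease per unit step is $G_D(S)=\langle D,\mathcal P_S(D)\rangle$.

**Criteria and rules.** A *curvature* is a nonzero PSD operator $H$ on factor variations. Write
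$$K_H(S)=\mathcal W(S)^{1/2}H\mathcal W(S)^{1/2},\qquad f_H(S)=\lambda_{\max}(K_H(S)),\qquad \mathfrak F_R(H)=\min_{\mathcal Q_R}f_H .$$
A feasible $S$ is *$\delta$-accurate* if $f_H(S)\le(1+\delta)\mathfrak F_R(H)$.

A *spectral criterion* is a finite, convex, orthogonally invariant, Loewner-monotone function $\Phi$ on PSD operators. It may depend on $m,k,R,\delta$. It is $\delta$-accurate if, for every $H$, all minimizers of $\Phi(K_H(S))$ on $\mathcal Q_R$ are $\delta$-accurate. A *rule* is any map $H\mapsto S(H)\in\mathcal Q_R$, and is $\delta$-accurate if all its outputs are.

The partial traces of a PSD operator $B$ are defined by
$$\operatorname{Tr}(B\mathcal W(S))=\operatorname{tr}(P_U(B)S^{-1})+\operatorname{tr}(P_V(B)S).$$
We say that $B$ has *positive definite coverage* if both are positive definite.

**Measuring error.** For curvatures and coordinates alike we use the Thompson distance
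$$d(A,B)=\inf\{\varepsilon\ge0:e^{-\varepsilon}A\preceq B\preceq e^{\varepsilon}A\}.$$
It demands small relative error in every direction, which makes our lower bounds stronger than their operator-norm versions. By (1), close coordinates give close responses:
$$\|\mathcal P_S(D)-\mathcal P_{S'}(D)\|_F\le(e^{d(S,S')}-1)\,\|\mathcal P_S\|_{\rm op}\|D\|_F .$$
For the converse, take $U=V^\top=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$ and $D_i=e_ie_{k+1}^\top$ with $i\le k$. Then
$$G_{D_i}(S)=S_{ii},\qquad \|\mathcal P_S(D_i)-\mathcal P_{S'}(D_i)\|_F\ge|S_{ii}-S'_{ii}|. \tag{2}$$
It therefore suffices to separate diagonal entries. After adding $k$ rows and columns, every example below is a least-squares pullback at these factors (Appendix A.1).

## 3 SPECTRAL CRITERIA: AN OBSTRUCTION THAT GROWS WITH WIDTH

Every feasible coordinate is $(R^4-1)$-accurate. The first theorem covers any guarantee better than this trivial one.

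**Theorem 1 (One pair defeats every accurate criterion).** *Let $0<\delta<R^4-1$. There are curvatures $H_+,H_-$, depending only on $m,k,R,\delta$, with*
$$d(H_+,H_-)\le\frac{13\,\delta}{\sqrt{(m-2)(k-1)}}\le\frac{28\,\delta}{\sqrt N},$$
*such that, for every $\delta$-accurate spectral criterion,*
$$\text{all minimizers for }H_+\text{ have }S_{kk}\ge4,\qquad\text{all minimizers for }H_-\text{ have }S_{kk}\le\tfrac14. \tag{3}$$

**Proof idea and use.** A test instance forces a gap between the subgradient weights of a top mode and of a cluster beneath it. We then build two instances with exactly that spectrum at $S_{kk}=4$ and $S_{kk}=1/4$. In each, one subgradient inequality excludes all coordinates on the wrong side (Appendix B). No smoothness or homogeneity of $\Phi$ is needed.

For $m=4096$, $k=16$ and $\delta=1\%$, a curvature error below $0.053\%$ changes $G_{D_k}$ by a factor of at least 16. The pair is well conditioned: for $\delta\le1/2$, its nonzero eigenvalues lie within a factor $1+O(\delta)$ of each other. It also has positive definite coverage, so a full-support certificate in the source paper's sense is finite for every gradient. Such a certificate validates each of the two different updates.

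For the largest eigenvalue and the powers $p>1$ named in the source paper, no positive tolerance exists even in fixed dimension.

**Corollary 2 (Largest eigenvalue and powers).** *Let $\Phi=\lambda_{\max}$, or $\Phi(A)=\operatorname{Tr}(A^p)/p$ with $p>1$. For every $\varepsilon>0$, some curvatures with $d(H_+,H_-)\le\varepsilon$ satisfy (3).*

The trace behaves differently. If $B$ has positive definite coverage, an interior minimizer of $\operatorname{Tr}(B\mathcal W(S))$ solves $SP_VS=P_U$. It is therefore the geometric mean $P_V^{-1}\#P_U$. Monotonicity and homogeneity of this mean give, for two such minimizers,
$$d(S_0,S_1)\le d(B_0,B_1). \tag{4}$$

This suggests stabilizing a criterion by keeping some weight on every mode. Define
$$\Phi_\delta(A)=\sup_{\Xi\succ0,\ \operatorname{Tr}\Xi=1}e^{\psi(\Xi)}\operatorname{Tr}(\Xi A),\qquad
\psi(\Xi)=-\frac{\delta}{2\log N}\operatorname{Tr}(\Xi\log\Xi)+\frac{\delta}{2N}\log\det\Xi .$$

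**Theorem 3 (A nearly optimal spectral criterion).** *For $0<\delta\le1/2$, $\Phi_\delta$ is a $\delta$-accurate spectral criterion. Let $H_0,H_1$ have positive definite coverage and $d(H_0,H_1)\le1$. If $S_0,S_1$ are corresponding minimizers in the interior of $\mathcal Q_R$, then*
$$d(S_0,S_1)\le\frac{4\sqrt{N\log N}}{\delta}\,d(H_0,H_1).$$

Appendix C controls the maximizing density $\Xi$ in Thompson distance and then applies (4). Once $R$ exceeds an absolute constant, the pair in Theorem 1 has interior minimizers (Appendix B.3). The two theorems then bound the same quantity from opposite sides.

## 4 ARBITRARY RULES: THE COST OF NOT SEEING THE GRADIENT

A general rule may inspect eigenvectors, use the factors, or break ties in any way. It still cannot have a tolerance independent of the rank.

**Theorem 4 (Lower bound for every rule).** *Let $0<\delta\le1/2$ and $s=\min\{k-1,\lfloor\log m/\log(2k)\rfloor\}$.*

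*(a) For every $\delta$-accurate rule there are curvatures $H,H'$ and an index $i$ with*
$$d(H,H')\le\frac{60\,\delta}{\sqrt{ks}},\qquad S(H)_{ii}\ge4\,S(H')_{ii}.$$

*(b) There are curvatures with $d(H,H')\le30\delta$ such that all $\delta$-accurate coordinates have $S_{11}\ge2$ for $H$ and $S_{11}\le1/2$ for $H'$.*

In (a), the separating gradient $D_i$ depends on the rule. In (b) it is fixed in advance, so (b) also applies to rules that see the gradient.

**Proof idea.** We encode about $k$ signs in the curvature. Any accurate coordinate must correlate with them, although flipping one sign changes the curvature by only $O(\delta/\sqrt{ks})$. Averaging over the sign cube finds an edge along which the rule jumps (Appendix D).

## 5 ANCHORED RULES

For $0<\delta\le1/2$, put $p=\lceil2\log N/\delta\rceil$ and $\Psi_H(S)=\frac1p\log\operatorname{Tr}(K_H(S)^p)$. An *anchored rule* minimizes $\Psi_H+\frac\delta4\rho$ on $\mathcal Q_R$, where $\rho$ is one of
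$$\rho_{\rm geo}(S)=\frac{\|\log S\|_F^2}{4k\log^2R},\qquad \rho_D(S)=\frac{G_D(S)}{R^2G_D(I)} .$$
Both take values in $[0,1]$. For $\rho_D$ we assume $J^*D\ne0$, since otherwise every response vanishes.

**Theorem 5 (Stable selection).** *Both anchored rules are $\delta$-accurate. Let $S_0,S_1$ be any minimizers for curvatures at finite distance $\varepsilon$, and put*
$$\beta=\min\big\{\varepsilon\sqrt{\log N}/\delta,\ \sqrt{\varepsilon/\delta}\big\}.$$

*(a) With $\rho_{\rm geo}$, we have $d(S_0,S_1)\le6\sqrt k\,\beta\log R$.*

*(b) With $\rho_D$, we have $\|\mathcal P_{S_0}(D)-\mathcal P_{S_1}(D)\|_F\le4R^2\|J\|_{\rm op}\|J^*D\|\,\beta$.*

These bounds hold on the budget boundary and without any coverage assumption. The proof compares both minimizers with their geometric mean (Appendix E). At fixed rank and budget, (a) tolerates an error of order $\delta$ at every width, whereas every accurate spectral criterion fails at order $\delta/\sqrt m$.

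## 6 RELATED WORK

**Coordinate selection and scaling.** The response, budget, criterion class and partial-trace formalism come from Anonymous (2026), as does the closed-form trace optimum. Its examples vary the coordinate among near-minimizers for one curvature. Ours vary the curvature and compare exact minimizers. Balakrishnan & Boyd (1995) study uniqueness of optimal diagonal scalings. Doğan et al. (2025) and Li (2026) treat preconditioning through geodesic convexity. Li's Theorem 3.4 controls distances to sublevel sets under a perturbed objective, rather than the movement of a selected minimizer. Castin et al. (2026) prove that balancing is optimally conditioned for matrix factorization, using a rule that takes no curvature input.

**Accuracy versus stability.** The closest trade-off we know is that of Epasto et al. (2020). The best $\ell_\infty\to\ell_1$ Lipschitz constant of a $\delta$-approximate soft maximum of $N$ numbers is $\Theta(\log N/\delta)$. Theorem 1 shows that *minimizing* a spectral soft maximum over factor coordinates costs a power of $N$, however it is smoothed. We know of no earlier lower bound for this selection problem.

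**Borrowed techniques.** Spectral smoothing is standard (Nesterov, 2007). So is stability through strong convexity (Bousquet & Elisseeff, 2002), which underlies the square-root branch of Theorem 5. Combining entropy with a small logarithmic barrier appears in bandit algorithms (Bubeck et al., 2018). The averaging step in Theorem 4 is Assouad's hypercube argument (see Yu, 1997).

## 7 LIMITATIONS

The bounds are worst-case. They do not show that random sampling noise, or the source paper's digit classifiers, produce these perturbations. The separating gradient is supplied independently of the curvature, as the source paper allows. Gaps of $\sqrt{\log N}$ and $\sqrt{\log k}$ remain in the first two rows of Table 1, and Theorem 3 gives no stability bound at boundary minimizers. Constants are not optimized, so the separation between the first two classes is asymptotic. We report no experiments and make no claim about long training runs.

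## 8 CONCLUSION

Update guarantees for accurate spectral criteria cannot be extended to curvature approximations with a width-independent tolerance. An anchor in the latent space achieves such a tolerance, and an anchor built from the gradient removes the dependence on rank as well.

## GUIDE TO THE APPENDICES

Appendix A collects the tools. Appendices B–E prove the results in the order stated.

## A FRAMES, DISTANCES AND MIDPOINTS

### A.1 FRAMES AND LEAST-SQUARES REALIZATION

A *frame* is a linear map $Z$ from a Euclidean space into the factor space. Put $A(S)=Z^\top\mathcal W(S)Z$. If $H=ZCZ^\top$ with $C\succ0$, then $K_H(S)$ has the same nonzero spectrum as $C^{1/2}A(S)C^{1/2}$.

Any curvature can be written as $H=\sum_az_az_a^\top$ with $z_a=(X_a,Y_a)$. At width $m+k$, take the factors used in (2) and the least-squares design matrices $\left[\begin{smallmatrix}0&Y_a\\X_a&0\end{smallmatrix}\right]$. The map $J^*$ sends the $a$th design matrix to $z_a$ padded with zeros. The pullback of the loss Hessian is therefore $H$ padded with zeros. Accurate criteria and rules at width $m+k$ restrict to accurate ones at width $m$, so the lower bounds hold for these pullbacks.

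### A.2 STANDARD FACTS

For $S\succ0$ we have $S+S^{-1}\succeq2I$ and $(S^{-1})_{ii}\ge1/S_{ii}$.

The distance $d$ satisfies the triangle inequality and is invariant under inversion. It does not increase under a positive linear map or under addition of a common PSD matrix. If $A,B\succeq I$, then $d(A,B)\le\|A-B\|_{\rm op}$.

We use the following from Bhatia (2007, Sections 1.3, 4.1 and 6.1).

- The mean $A\#B$ is the positive definite solution of $XA^{-1}X=B$. It is monotone and homogeneous of degree $1/2$ in each argument, and commutes with inversion. Also $\left[\begin{smallmatrix}A&A\#B\\A\#B&B\end{smallmatrix}\right]\succeq0$.
- If $\left[\begin{smallmatrix}A&X\\X^\top&B\end{smallmatrix}\right]\succeq0$, then $X=A^{1/2}OB^{1/2}$ with $\|O\|_{\rm op}\le1$.
- The semiparallelogram law implies
$$\|\log A\|_F^2+\|\log B\|_F^2-2\|\log(A\#B)\|_F^2\ge\tfrac12d(A,B)^2. \tag{5}$$

Write $\|\cdot\|_p$ for Schatten norms. For positive definite matrices of trace one, the quantum Pinsker inequality states that $\operatorname{Tr}[\Xi(\log\Xi-\log\Xi')]\ge\frac12\|\Xi-\Xi'\|_1^2$ (Watrous, 2018, Chapter 5).

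### A.3 A COMMON MIDPOINT

Let $\varepsilon=d(H_0,H_1)<\infty$. On the common range put $E=\frac14\log(H_0^{-1/2}H_1H_0^{-1/2})$, and extend $E$ by zero. Then $\|E\|_{\rm op}=\varepsilon/4$. With $Z=H_0^{1/2}e^E$, we have $H_0=Ze^{-2E}Z^\top$ and $H_1=Ze^{2E}Z^\top$. Thus $K_{H_i}(S)$ is isospectral to $A_i(S)$, where
$$A_0(S)=e^{-E}A(S)e^{-E},\qquad A_1(S)=e^EA(S)e^E .$$

**Lemma 6 (Midpoint inequality).** *For $S_0,S_1\in\mathcal Q_R$, the mean $\bar S=S_0\#S_1$ lies in $\mathcal Q_R$. With $\bar A=A(\bar S)$,*
$$\begin{bmatrix}A_0(S_0)&e^{-E}\bar Ae^{E}\\e^{E}\bar Ae^{-E}&A_1(S_1)\end{bmatrix}\succeq0. \tag{6}$$

*Proof.* Feasibility follows from monotonicity of the mean. Since the mean commutes with inversion, $\mathcal W(\bar S)=\mathcal W(S_0)\#\mathcal W(S_1)$. Apply congruence by $\operatorname{diag}(Ze^{-E},Ze^E)$ to the PSD block matrix of this mean. □

## B THE OBSTRUCTION FOR SPECTRAL CRITERIA

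### B.1 ACCURACY FORCES UNEQUAL WEIGHTS

Put $L=(m-2)(k-1)\ge18$. For PSD matrices of order $L+1$, let $\Phi_0(A)=\Phi(A\oplus0)$.

Fix $\gamma>0$ and a unit vector $q$. Since $I+\gamma qq^\top$ is positive definite, $\Phi_0$ has a subgradient there. Monotonicity makes it PSD. Averaging over the orthogonal maps that fix $q$ gives a subgradient
$$\Xi=\xi_0\,qq^\top+\xi_1(I-qq^\top),\qquad \xi_0,\xi_1\ge0. \tag{7}$$
By invariance, the same weights serve for every $q$.

**Lemma 7 (Weight gap).** *If $\Phi$ is $\delta$-accurate and $1+\delta<\sqrt{1+\gamma}\le R^4$, then $(1+\gamma)\xi_0>L\xi_1$.*

*Proof.* Let $\Pi$ project onto the variations $(X,0)$ supported on the first $m-2$ rows and $k-1$ columns of $X$. Let $z=(0,Y)$ with $YY^\top=\operatorname{diag}(I_{k-1},0)/(k-1)$. Put
$$H=(1+\gamma)R^{-2}zz^\top+R^2\Pi .$$
At $S=R^2I$, the nonzero spectrum consists of $1+\gamma$ and $L$ ones. At the feasible point $R^2I/\sqrt{1+\gamma}$, all nonzero eigenvalues equal $\sqrt{1+\gamma}$. Hence $R^2I$ is not $\delta$-accurate and cannot be a minimizer.

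For feasible $S$, write $t_i=S_{ii}/R^2$. Apply (7), with $q=z$, to $H^{1/2}\mathcal W(S)H^{1/2}$ on the range of $H$. This gives
$$\Phi(K_H(S))-\Phi(K_H(R^2I))\ge\frac1{k-1}\sum_{i<k}\big[(1+\gamma)\xi_0(t_i-1)+L\xi_1(t_i^{-1}-1)\big].$$
Suppose $L\xi_1\ge(1+\gamma)\xi_0$. Since $t_i\le1$, each bracket is at least $(1+\gamma)\xi_0(t_i+t_i^{-1}-2)\ge0$. Then $R^2I$ is a minimizer, a contradiction. □

### B.2 UNEQUAL WEIGHTS FORCE INSTABILITY

**Lemma 8 (The separating pair).** *Let $\gamma>0$, $\omega\ge18$ and $\sigma=\gamma/\sqrt{1+\gamma}$. There are curvatures $H_\pm$, depending only on $m,k,\gamma,\omega$, with*
$$d(H_+,H_-)\le\tfrac32\,\sigma\sqrt{18/\omega},$$
*such that (3) holds for every criterion having a subgradient (7) with $(1+\gamma)\xi_0>\omega\xi_1$.*

*Proof.* **Construction.** Choose unit vectors $u,v\in\mathbb R^{L+1}$ at angle $\theta$, where $\sin\theta=\sqrt{18/\omega}$. Put $\nu=\min\{1,\sigma\}/17$. Let $\iota(y)$ be the $(m-1)\times(k-1)$ matrix filled row by row with the entries of $y$, followed by zeros. Define
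$$Zy=\left(\begin{bmatrix}\iota(y)/\sqrt2&0\\0&\sqrt\nu\,v^\top y\end{bmatrix},\ \begin{bmatrix}\iota(y)^\top/\sqrt2&0\\0&\sqrt\nu\,u^\top y\end{bmatrix}\right).$$
Writing $[\,\cdot\,]_{<k}$ for the leading block of order $k-1$,
$$y^\top A(S)y=\tfrac12\operatorname{tr}\big(\iota(y)[S+S^{-1}]_{<k}\,\iota(y)^\top\big)+\nu S_{kk}(u^\top y)^2+\nu(S^{-1})_{kk}(v^\top y)^2. \tag{8}$$
Consequently,
$$A(S)\succeq\Gamma(S_{kk}),\qquad \Gamma(t)=I+\nu(t\,uu^\top+t^{-1}vv^\top), \tag{9}$$
with equality at $S=\operatorname{diag}(I_{k-1},t)$.

Put $\Gamma_\pm=\Gamma(4^{\pm1})$, so that $I\preceq\Gamma_\pm\preceq\frac54I$. In the plane of $u,v$, choose unit vectors $y_+\perp u$ and $y_-\perp v$. Both satisfy
$$y_\pm^\top\Gamma_\pm y_\pm=h:=1+\tfrac\nu4\sin^2\theta\le\tfrac{17}{16}.$$
The two curvatures are
$$H_\pm=ZC_\pm Z^\top,\qquad C_\pm=\Gamma_\pm^{-1}+\frac\gamma h\,y_\pm y_\pm^\top .$$

**Location of the minimizers.** The matrix $C_+\Gamma_+=I+\frac\gamma hy_+y_+^\top\Gamma_+$ has eigenvalue $1+\gamma$ on $y_+$, and its other eigenvalues are one. Hence $C_+^{1/2}\Gamma_+C_+^{1/2}=I+\gamma qq^\top$, with $q$ the unit vector along $C_+^{-1/2}y_+$. Also $y_+^\top C_+^{-1}y_+=h/(1+\gamma)$. For the subgradient (7), it follows that
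$$B:=C_+^{1/2}\Xi C_+^{1/2}=\xi_1\Gamma_+^{-1}+\frac{(1+\gamma)\xi_0-\xi_1}{h}\,y_+y_+^\top .$$
Thus $u^\top Bu\le\xi_1$, while
$$v^\top Bv>\frac{(\omega-1)\xi_1}{h}\cdot\frac{18}\omega\ge16\,\xi_1 .$$
Let $S$ have $t=S_{kk}<4$. By (9), monotonicity and the subgradient inequality, its objective exceeds that of $\operatorname{diag}(I_{k-1},4)$ by at least
$$\operatorname{Tr}\big(B[\Gamma(t)-\Gamma(4)]\big)=\nu(4-t)\Big[\frac{v^\top Bv}{4t}-u^\top Bu\Big]>0 .$$
This proves the first half of (3). Exchanging $u$ with $v$ and $t$ with $1/t$ proves the second.

**Distance.** We pass from $C_+$ to $C_-$ in two steps. Replacing $\Gamma_+^{-1}$ by $\Gamma_-^{-1}$ costs at most
$$d(\Gamma_+,\Gamma_-)\le\tfrac{15}4\nu\,\|uu^\top-vv^\top\|_{\rm op}\le\tfrac14\sigma\sin\theta .$$
Since $\Gamma_-^{-1}\succeq\frac45I$, replacing $y_+$ by $y_-$ then costs at most
$$\tau=d(I+gy_+y_+^\top,\ I+gy_-y_-^\top),\qquad g=\frac{5\gamma}{4h}.$$
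On the plane of $y_\pm$ these two matrices have equal determinants, so their relative eigenvalues are $e^{\pm\tau}$. Taking the trace of their ratio gives
$$2\cosh\tau=2+\frac{g^2\sin^2\theta}{1+g}.$$
Hence $\tau\le g\sin\theta/\sqrt{1+g}\le\frac54\sigma\sin\theta$. Adding the two costs proves the bound. □

### B.3 CONSEQUENCES

*Proof of Theorem 1.* Put $\delta'=\min\{1.01\delta,R^4-1\}>\delta$ and $\gamma=(1+\delta')^2-1$. Then $\sigma\le2\delta'$. Lemma 7 allows $\omega=L$ in Lemma 8, giving distance at most $3\sqrt{18}\,\delta'/\sqrt L\le13\delta/\sqrt L$. Finally, $L\ge9N/40$. □

*Proof of Corollary 2.* For $\lambda_{\max}$, the weights are $\xi_0=1$ and $\xi_1=0$. Fix $\gamma$ and let $\omega\to\infty$. For the power criterion they are $\xi_0=(1+\gamma)^{p-1}$ and $\xi_1=1$. With $\omega=(1+\gamma)^p/2$, the distance is at most $9(1+\gamma)^{(1-p)/2}$, which tends to zero as $\gamma\to\infty$. □

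**Regularity of the pair in Theorem 1.** Let $\delta\le1/2$, so that $\gamma$ and $\nu$ are both of order $\delta$. The nonzero spectrum of $H_\pm$ is that of $C_\pm\Gamma(1)$, and so has condition number $1+O(\delta)$. Coverage is positive definite because $C_\pm\succ0$, $\nu>0$, and $\iota$ fills the whole first row.

Any $\delta$-accurate $S$ satisfies
$$A(S)\preceq(1+\delta)(1+\gamma)C_\pm^{-1}\preceq(1+O(\delta))I .$$
Test (8) on $u$, on $v$, and on the vectors that $\iota$ maps into the first row. This bounds both diagonal blocks of $S+S^{-1}$ by an absolute constant. All such $S$ are therefore interior once $R$ exceeds an absolute constant.

## C PROOF OF THEOREM 3

Put $a=\delta/(2\log N)$ and $b=\delta/(2N)$. The function $\Phi_\delta$ is the supremum of a bounded, orthogonally invariant family of positive linear functionals. It is therefore a spectral criterion.

**The maximizing density.** Let $A\succeq0$ be nonzero. The function $\log\operatorname{Tr}(\Xi A)+\psi(\Xi)$ is strictly concave and tends to $-\infty$ at singular densities. Its unique maximizer satisfies, for some scalar $c$,
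$$\hat A:=\frac{A}{\operatorname{Tr}(\Xi A)}=cI+a\log\Xi-b\,\Xi^{-1}. \tag{10}$$
Pairing with $\Xi$ gives $c\le1+a\log N+bN=1+\delta$. Since $\log\Xi\preceq0$ and $\hat A\succeq0$,
$$\hat A\preceq(1+\delta)I,\qquad \Xi^{-1}\preceq(3N/\delta)I. \tag{11}$$

**Accuracy.** Use the frame of Appendix A.3, taking $H_0=H_1$ if only one curvature is given. Let $S_i$ be a minimizer, $\Xi_i$ the density of $A_i(S_i)$, and $\phi_i=\langle\Xi_i,A_i(S_i)\rangle$.

The weight $e^\psi$ extends continuously to the compact set of all densities. By Danskin's theorem and uniqueness of $\Xi_i$, the objective has the same gradient at $S_i$ as the convex function $e^{\psi(\Xi_i)}\langle\Xi_i,A_i(\cdot)\rangle$. Hence
$$\phi_i\le\langle\Xi_i,A_i(S)\rangle\qquad\text{for all }S\in\mathcal Q_R. \tag{12}$$
Thus $\phi_i\le\mathfrak F_R(H_i)$, and (11) gives $f_{H_i}(S_i)\le(1+\delta)\mathfrak F_R(H_i)$.

**Stability of the density.** Write
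$$\hat A_i=\frac{A_i(S_i)}{\phi_i},\qquad\Theta=\frac{\bar A}{\sqrt{\phi_0\phi_1}},\qquad x=\|\Xi_1-\Xi_0\|_1,\qquad\Delta=\langle\Xi_1-\Xi_0,\hat A_1-\hat A_0\rangle,$$
and put $\mathsf c=\cosh E$, $\mathsf s=\sinh E$.

Rescale (6) so that its diagonal blocks are $\hat A_0,\hat A_1$. By (11), its off-diagonal block $e^{-E}\Theta e^E$ has norm at most $3/2$. The symmetric matrix $\Theta$ is similar to that block, so $\|\Theta\|_{\rm op}\le3/2$. Testing the rescaled matrix on vectors $(y,-y)$ gives
$$\mathsf c\Theta\mathsf c-\mathsf s\Theta\mathsf s\preceq\tfrac12(\hat A_0+\hat A_1).$$
Note also that $\langle\Xi_0+\Xi_1,\hat A_0+\hat A_1\rangle=4-\Delta$. Applying (12) at $\bar S$ now yields
$$\begin{aligned}
2&\le\sqrt{\phi_0/\phi_1}+\sqrt{\phi_1/\phi_0}\le\langle\Xi_0,e^{-E}\Theta e^{-E}\rangle+\langle\Xi_1,e^E\Theta e^E\rangle\\
&=\langle\Xi_0+\Xi_1,\mathsf c\Theta\mathsf c+\mathsf s\Theta\mathsf s\rangle+\langle\Xi_1-\Xi_0,\mathsf c\Theta\mathsf s+\mathsf s\Theta\mathsf c\rangle\\
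&\le2-\tfrac12\Delta+6\sinh^2(\varepsilon/4)+\tfrac32x\sinh(\varepsilon/2).
\end{aligned}$$
For $\varepsilon\le1$, this implies $\Delta\le\varepsilon^2+2\varepsilon x$.

Let $\mu_j$ be the eigenvalues of $\Xi_0^{-1}\Xi_1$. Subtracting the two instances of (10) and using Pinsker's inequality in both directions gives
$$\Delta\ge ax^2+b\sum_j(\mu_j+\mu_j^{-1}-2)\ge ax^2+b\,d(\Xi_0,\Xi_1)^2 .$$
Since $2\varepsilon x-ax^2\le\varepsilon^2/a$ and $a\le1/4$,
$$d(\Xi_0,\Xi_1)\le\varepsilon\sqrt{(1+1/a)/b}\le\varepsilon\sqrt{5N\log N}/\delta .$$

**Stability of the coordinate.** Put $B_0=Ze^{-E}\Xi_0e^{-E}Z^\top$ and $B_1=Ze^E\Xi_1e^EZ^\top$. The identity $\Xi^{-1/2}e^{\pm E}\Xi^{1/2}=\exp(\pm\Xi^{-1/2}E\Xi^{1/2})$ and (11) give
$$d(\Xi_i,e^{\pm E}\Xi_ie^{\pm E})\le2\|\Xi_i^{-1/2}E\Xi_i^{1/2}\|_{\rm op}\le\tfrac\varepsilon2\sqrt{3N/\delta}.$$
By the triangle inequality, $d(B_0,B_1)\le4\varepsilon\sqrt{N\log N}/\delta$. Each $B_i$ dominates a positive multiple of $H_i$, so it has positive definite coverage. By (12), $S_i$ is an interior minimizer of $\operatorname{Tr}(B_i\mathcal W(S))$. Inequality (4) finishes the proof. □

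## D PROOF OF THEOREM 4

**Construction.** Let $r=\lfloor(k-1)/s\rfloor$. Label the first $rs$ latent indices by pairs $\alpha=(j,i)$ with $1\le j\le s$ and $1\le i\le r$. In $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$, put
$$w_i^\pm=(e_0/\sqrt r\pm e_i)/\sqrt2 .$$
On $(\mathbb R^{r+1})^{\otimes s}$, let $P_\alpha^\pm$ act as $w_i^\pm w_i^{\pm\top}$ on factor $j$ and as the identity on the others. With $\nu=8\delta$, there is a frame such that
$$A(S)=\frac{S_{kk}+(S^{-1})_{kk}}2\,I+\frac\nu s\sum_\alpha\big[S_{\alpha\alpha}P_\alpha^++(S^{-1})_{\alpha\alpha}P_\alpha^-\big]\succeq I .$$
To build it, split each coefficient into PSD terms of rank one. For a term $S_{ll}\,gg^\top$, set one column of the $Y$-part of $Zy$ to $(g^\top y)e_l$. For a term $(S^{-1})_{ll}\,gg^\top$, use one row of the $X$-part in the same way. The number of columns, and likewise of rows, is
$$(r+1)^s+rs(r+1)^{s-1}\le(s+1)(r+1)^s\le(2k)^s\le m .$$

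For $b\in\{\pm1\}^{rs}$, let $S_b\in\mathcal Q_R$ be diagonal, with entries $4^{b_\alpha}$ at the labelled indices and one elsewhere. Put $H_b=ZA(S_b)^{-1}Z^\top$.

**Neighbouring curvatures are close.** We have $\|P_\alpha^+-P_\alpha^-\|_{\rm op}=r^{-1/2}$. If $b,b'$ differ in one sign, then
$$d(H_b,H_{b'})\le\|A(S_b)-A(S_{b'})\|_{\rm op}=\frac{15\nu}{4s\sqrt r}=\frac{30\delta}{s\sqrt r}. \tag{13}$$

**Accurate coordinates reveal the signs.** Since $f_{H_b}(S_b)=1$, every $\delta$-accurate $S$ for $H_b$ satisfies $A(S)\preceq(1+\delta)A(S_b)$. Test this inequality on the unit vector
$$y_b=\bigotimes_{j=1}^s\frac1{\sqrt2}\Big(e_0-\frac1{\sqrt r}\sum_{i=1}^rb_{(j,i)}e_i\Big).$$
The value $y_b^\top P_\alpha^\pm y_b$ is $1/r$ if $b_\alpha=\mp1$, and zero otherwise. Therefore
$$1+\frac\nu{rs}\sum_\alpha(S_{\alpha\alpha})^{-b_\alpha}\le(1+\delta)\Big(1+\frac\nu4\Big).$$
The mean of the numbers $(S_{\alpha\alpha})^{-b_\alpha}$ is thus at most $\frac18+\frac{1+\delta}4\le\frac12$. Jensen's inequality gives
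$$\frac1{rs}\sum_\alpha b_\alpha\log S_{\alpha\alpha}\ge\log2. \tag{14}$$

**Averaging.** Average (14) over uniform $b$, with $S=S(H_b)$. For some $\alpha$,
$$\mathbb E\big[b_\alpha\log S(H_b)_{\alpha\alpha}\big]\ge\log2 .$$
The left side is half the average increment of $\log S(H_b)_{\alpha\alpha}$ along the cube's edges in direction $\alpha$. Some edge therefore has increment at least $\log4$. Since $r\ge k/(4s)$, (13) proves (a).

For (b), use the same construction with $r=s=1$ and apply (13) and (14) directly. □

## E PROOF OF THEOREM 5

**Accuracy.** We have $\log f_H\le\Psi_H\le\log f_H+\delta/2$ and $0\le\rho\le1$. Every minimizer therefore satisfies
$$\log\big(f_H(S)/\mathfrak F_R(H)\big)\le3\delta/4\le\log(1+\delta).$$

**The midpoint defect.** Use Appendix A.3, and put $\bar A_t=e^{tE}\bar Ae^{tE}$ and $g(t)=\frac1p\log\operatorname{Tr}(\bar A_t^p)$. By (6), the contraction factorization and Hölder's inequality,
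$$\operatorname{Tr}(\bar A^p)=\operatorname{Tr}\big[(e^{-E}\bar Ae^E)^p\big]\le\|A_0(S_0)\|_p^{p/2}\,\|A_1(S_1)\|_p^{p/2}.$$
Thus $2g(0)\le\Psi_{H_0}(S_0)+\Psi_{H_1}(S_1)$. Also $g(-1)=\Psi_{H_0}(\bar S)$ and $g(1)=\Psi_{H_1}(\bar S)$. Comparing each minimizer with $\bar S$ and adding gives
$$\tfrac\delta4\big[\rho(S_0)+\rho(S_1)-2\rho(\bar S)\big]\le g(-1)+g(1)-2g(0).$$

The second derivative of $\operatorname{Tr}(\bar A_t^p)=\operatorname{Tr}[(\bar Ae^{2tE})^p]$ is a sum of $p^2$ terms $4\operatorname{Tr}(E\bar A_t^jE\bar A_t^{p-j})$. By Hölder's inequality, each is at most $(\varepsilon^2/4)\operatorname{Tr}(\bar A_t^p)$. Hence $g''\le p\varepsilon^2/4$, and similarly $|g'|\le\varepsilon/2$. Since $p\le3\log N/\delta$,
$$\rho(S_0)+\rho(S_1)-2\rho(\bar S)\le\frac4\delta\min\{p\varepsilon^2/4,\ \varepsilon\}\le4\beta^2. \tag{15}$$

**The geometric anchor.** Combining (5) and (15) gives $d(S_0,S_1)^2\le32k\beta^2\log^2R$, which proves (a).

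**The gradient anchor.** Put $W_i=\mathcal W(S_i)$ and $z=J^*D$. We have
$$(W_0-W_1)(W_0+W_1)^{-1}(W_0-W_1)\preceq2(W_0+W_1-2\,W_0\#W_1).$$
Indeed, congruence by $W_0^{-1/2}$ reduces this to the scalar inequality $(1-t)^2/(1+t)\le2(1-\sqrt t)^2$. Now $W_0+W_1\preceq2R^2I$ and $G_D(S)=\langle z,\mathcal W(S)z\rangle$, so (15) yields
$$\|(W_0-W_1)z\|^2\le4R^2\big[G_D(S_0)+G_D(S_1)-2G_D(\bar S)\big]\le16R^4\|z\|^2\beta^2 .$$
Applying $J$ proves (b). □
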